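\documentclass[onecolumn,aps,amsmath,amssymb,nofootinbib,11pt]{revtex4-1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ZF}{Z_{\mathcal F}}
\newcommand{\wF}{w_{\mathcal F}}

\begin{document}

\title{A short proof of the forest approximation for two-body partition
functions on graphs of superlogarithmic girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a corrected form of Caravelli's forest approximation.
Consider pair interactions bounded by $\bar H$ on a graph of girth $L$ and cycle
rank $r$. We show that keeping only the forests in the Mayer expansion changes the
partition function by a relative amount at most $(4r)^{12}(e^{\beta\bar H}-1)^L$,
provided this number is at most one. The relative error thus vanishes
exponentially when $\ln r=o(L)$ and $\beta\bar H<\ln 2$ is fixed. The threshold
$\ln 2$ is optimal and improves on the original value $W(1)$. For cycle sparse and
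cycle dense graphs, with overlaps counted among all cycles, the same threshold and
rate hold for the free energy per site, whatever the size of the graph. The proof
uses one determinant and one counting argument. We also show that the original
statement about the absolute error is false without further assumptions.
\end{abstract}

\maketitle

\section{Introduction}

Statistical models on trees can be solved by recursion, and since the work of Bethe
\cite{bethe} such solutions have served as approximations on graphs with long
cycles. The loop series of Chertkov and Chernyak \cite{chertkov} expresses the error
of the Bethe approximation as a sum over subgraphs without vertices of degree one.
Watanabe and Fukumizu \cite{wf} bounded the number of these subgraphs in terms of the
cycle rank, and Watanabe \cite{watanabe} wrote the loop series for perfect matchings
as an average of non-backtracking determinants. Sums over forests with a uniform
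positive edge weight have been studied on regular graphs of large girth by Bencs and
Csikv\'ari \cite{bc}, and recently on locally convergent sequences of bounded degree
by Bencs, Borb\'enyi and Csikv\'ari \cite{bbc}.

Caravelli \cite{caravelli} proposed a tree approximation which starts from the Mayer
expansion of the Boltzmann weight,
\begin{equation}
 w=\prod_{e\in E}e^{\beta H_e}=\sum_{S\subseteq E}\ \prod_{e\in S}x_e,
 \qquad x_e=e^{\beta H_e}-1,
 \label{eq:mayer}
\end{equation}
and discards every edge set $S$ that contains a cycle. The main result stated there
is the existence of a ``forest phase'': above an explicit temperature, the discarded
part is exponentially small in the girth. The derivation, which is the only one we
know of, combines the Brydges-Kennedy-Abdesselam-Rivasseau (BKAR) formula
\cite{bk,ar}, repeated Cauchy-Schwarz inequalities, asymptotics of incomplete Gamma
functions and a resummation around a reference tree. The difficulty is that the
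$x_e$ can have either sign and the discarded terms are very numerous, so that it is
not enough to bound them one at a time.

Here we obtain the forest phase, in a corrected form stated below, from two
elementary lemmas. The first rewrites the discarded part as a sum over families of
closed non-backtracking walks. It rests on the classical fact that the Ihara zeta
function of a graph with a cycle has a pole at $1$ \cite{hashimoto,bass,ks}, and is
closest in spirit to \cite{watanabe}. The second counts these families by cutting the
walks into pieces of half the girth, a device known from bounds on the number of short
cycles \cite{subramanian,fgt}. Our contribution is the combination of the two and the
estimate that results. Both lemmas are proved in full.

Sec.~\ref{sec:results} states the results and compares them with \cite{caravelli}.
Sec.~\ref{sec:proof} contains the proof of the forest phase, and Sec.~\ref{sec:tree}
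the comparison with a spanning tree. Sec.~\ref{sec:examples} shows by examples why
the hypotheses are needed, and Sec.~\ref{sec:conclusions} concludes.

\section{Main Results}\label{sec:results}

Let $\mathcal G=(V,E)$ be a finite simple graph with $N$ vertices and at least one
cycle. Its girth $L$ is the length of a shortest cycle, and its cycle rank $r\geq1$
is the number of edges outside a maximal spanning forest. The spins $\sigma$ are
integrated against an arbitrary finite positive measure $\mu\neq0$. Each edge
$e=(ij)$ carries a real measurable interaction $H_e(\sigma_i,\sigma_j)$ with
$|H_e|\leq\bar H$. For $\beta\geq0$ we set
\begin{equation}
 h=\beta\bar H,\qquad t=e^h-1 .
\end{equation}
With $w$ as in eqn.~(\ref{eq:mayer}), the partition function and its forest
approximation are
\begin{equation}
 Z=\int w\,d\mu,\qquad \ZF=\int \wF\,d\mu,\qquad
 \wF=\sum_{\substack{S\subseteq E\\ S\text{ a forest}}}\ \prod_{e\in S}x_e .
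\end{equation}
We write $Z(S)=\int\prod_{e\in S}e^{\beta H_e}\,d\mu$ for the partition function of
an edge set $S$, and
\begin{equation}
 Z^\circ=\max\{Z(E\setminus U):\ U\subseteq E\text{ contains a cycle}\}.
\end{equation}

Following Definition~1 of \cite{caravelli}, let $K$ be the largest number of other
cycles with which a cycle of $\mathcal G$ shares an edge. A sequence of graphs is
\textit{cycle sparse} if $K/L\to0$, and \textit{cycle dense} if $K/L$ tends to a
positive constant. Finally, let $b$ be the number of blocks of $\mathcal G$ that
contain a cycle, that is, of maximal $2$-connected subgraphs.

The assertion of \cite{caravelli} is the following. Put $q=he^h$ and suppose that
$q<1$, or equivalently $h<W(1)\approx0.567$, where $W$ is the Lambert
function.\footnote{These constants are printed in more than one form in
\cite{caravelli}. We use the ones produced by the derivation in its Sec.~III\,B.}
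Then, as $L\to\infty$, the difference $|\ZF-Z|$ is $O(q^{L-1}/L)$ for cycle sparse
graphs and $O(q^{L-1})$ for cycle dense graphs.

Read literally, this assertion is false for every $h>0$. The error has to be
normalized (Example~1 in Sec.~\ref{sec:examples}), and the number of cycles has to be
taken into account (Example~2). We prove it with these two corrections.

\begin{itemize}
\item Our \textit{first result} is an estimate on a fixed graph.

\begin{theorem}\label{thm:finite}
If $\theta=(4r)^{12}\,t^L\leq1$, then $|\wF-w|\leq\theta w$ for every spin
configuration, and
\begin{equation}
 |\ZF-Z|\leq\theta\,\min\{Z,Z^\circ\}.
\end{equation}
\end{theorem}

\item Our \textit{second result} is the forest phase.

\begin{theorem}\label{thm:phase}
Fix $0<h<\ln2$, and consider a sequence of models with $L\to\infty$.

(i) If $\ln r=o(L)$, then
\begin{equation}
 |\ZF-Z|\leq\big(t+o(1)\big)^L\min\{Z,Z^\circ\},
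\end{equation}
and in particular $\ZF/Z\to1$. The hypothesis holds if $\ln N=o(L)$. It also holds
if $\ln(K+1)=o(L)$ and $\ln b=o(L)$.

(ii) If $\ln(K+1)=o(L)$, then $\ZF>0$ for large $L$ and, with no condition on $N$
or $b$,
\begin{equation}
 \frac{|\ln\ZF-\ln Z|}{N}\leq\frac{|\ln\ZF-\ln Z|}{b}\leq\big(t+o(1)\big)^L .
\end{equation}
\end{theorem}
\end{itemize}

Apart from the two corrections, nothing is lost with respect to \cite{caravelli}. The
range of temperatures is larger, because $W(1)<\ln2\approx0.693$. The rate is better,
because $t=\int_0^he^u\,du<q$ and hence
\begin{equation}
 \big(t+o(1)\big)^L=o\big(q^{L-1}/L\big).
\end{equation}
Part (ii) applies to every cycle sparse and every cycle dense sequence. Part (i)
applies to those with subexponentially many blocks. It also covers the scaling
$L\sim N^\gamma$, $\gamma>0$, used in \cite{caravelli}, with no assumption on $K$.
The counterpart of $Z^\circ$ in \cite{caravelli} is the Boltzmann weight left after
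removing the cycles, which is treated there as being of order one. When $Z^\circ$ is
indeed bounded, part (i) gives the asserted rates for the absolute error too.

\section{Circuit expansion of the forest sum}\label{sec:proof}

Each edge gives two oppositely directed \textit{arcs}, $a$ and $\bar a$. An arc $a'$
\textit{follows} $a$ if it starts where $a$ ends and $a'\neq\bar a$. A walk is
\textit{non-backtracking} if each arc follows the previous one. A \textit{circuit} is
a nonempty cyclic sequence of distinct arcs, each following the previous one. A
\textit{packing} $\Gamma$ is a set of circuits, possibly empty, no two of which share
an arc. We denote by $|\Gamma|$ its number of circuits and by $U(\Gamma)$ the set of
edges it uses. An edge can be used twice, once in each direction.

In a forest, a non-backtracking walk is the unique path between its endpoints. This
has two consequences.
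\begin{itemize}
\item[(a)] The edges of a circuit contain a cycle, so there are at least $L$ of them.
\item[(b)] A non-backtracking walk of length less than $L/2$ is determined by its
first and last vertices. Indeed, two such walks together use fewer than $L$ edges,
and these form a forest.
\end{itemize}

\subsection{A determinant formula for forests}

\begin{lemma}\label{lem:det}
For every $S\subseteq E$,
\begin{equation}
 \sum_{\Gamma:\ U(\Gamma)\subseteq S}(-1)^{|\Gamma|}=
 \begin{cases}1&\text{if $S$ is a forest,}\\ 0&\text{otherwise.}\end{cases}
 \label{eq:det}
\end{equation}
\end{lemma}

\textit{Proof}. If $S$ is a forest, only the empty packing contributes, by (a).
Suppose then that $S$ contains a cycle. Let $B$ be the matrix indexed by the arcs of
$S$, with $B_{aa'}=1$ if $a'$ follows $a$ and $B_{aa'}=0$ otherwise. Expand
$\det(I-B)$ over permutations. A fixed point contributes a factor $1$. An orbit of
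length $\ell>1$ contributes $(-1)^{\ell-1}(-1)^\ell=-1$ if it is a circuit, and $0$
if it is not. Hence the sum in eqn.~(\ref{eq:det}) equals $\det(I-B)$.

Orient a cycle of $S$, and let $f$ be $1$ on its arcs, $-1$ on their reverses and $0$
elsewhere. The sum of $f$ over the arcs leaving any vertex is zero. The arcs that
follow $a$ are all those leaving the end of $a$ except $\bar a$, so
$(Bf)(a)=-f(\bar a)=f(a)$. Therefore $\det(I-B)=0$. $\square$

\subsection{Cutting the circuits}

\begin{lemma}\label{lem:count}
If $\theta=(4r)^{12}t^L\leq1$, then
$\displaystyle\sum_{\Gamma\neq\emptyset}t^{|U(\Gamma)|}\leq\theta$.
\end{lemma}

\textit{Proof}. Fix a maximal spanning forest $\mathcal T$, and call the $2r$ arcs
outside it \textit{cotree arcs}. We encode each nonempty packing by a word.

A circuit with $\ell$ arcs has $\ell\geq L$. It can thus be cut into at most
$\lceil2\ell/L\rceil\leq3\ell/L$ consecutive pieces, each of at most
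$\lceil L/2\rceil$ arcs. Go through the pieces in order and, for each piece that
contains a cotree arc, write down the pair formed by its first and last cotree arcs.
By (a), at least one pair is written. This list determines the circuit. A pair $(a,a)$
stands for the single arc $a$. For any other pair, the walk strictly between its two
arcs has length less than $L/2$ and is determined by (b). From one pair to the
cyclically next one the circuit stays in $\mathcal T$, where it takes the unique path.

Concatenate the lists of the circuits of $\Gamma$, marking the last pair of each
list. The result is a word, over an alphabet of $2(2r)^2=8r^2$ letters, which
determines $\Gamma$. Choose one such word for each $\Gamma$. Let $n$ be its length,
and let $m=|U(\Gamma)|$. The circuits have at most $2m$ arcs in total, so
$1\leq n\leq6m/L$. Since $m\geq L$ and $\theta\leq1$,
\begin{equation}
 t^m=\theta^{m/L}\,(16r^2)^{-6m/L}\leq\theta\,(16r^2)^{-n}.
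\end{equation}
There are $(8r^2)^n$ words of length $n$, so the sum is at most
$\theta\sum_{n\geq1}2^{-n}=\theta$. $\square$

\subsection{Sum over packings}

\textit{Proof of Theorem~\ref{thm:finite}}. Multiply eqn.~(\ref{eq:det}) by
$\prod_{e\in S}x_e$ and sum over $S$. Exchanging the two sums gives the identity
\begin{equation}
 \wF=\sum_\Gamma(-1)^{|\Gamma|}\prod_{e\in U(\Gamma)}x_e
 \prod_{e\notin U(\Gamma)}e^{\beta H_e},
 \label{eq:identity}
\end{equation}
in which the empty packing contributes $w$. We have
\begin{equation}
 |x_e|=|1-e^{-\beta H_e}|\,e^{\beta H_e}\leq t\,e^{\beta H_e}
 \qquad\text{and}\qquad |x_e|\leq t .
\end{equation}
By the first bound, the term of $\Gamma\neq\emptyset$ has absolute value at most
$t^{|U(\Gamma)|}w$. Lemma~\ref{lem:count} then gives $|\wF-w|\leq\theta w$, and
hence $|\ZF-Z|\leq\theta Z$. By the second bound and (a), the integral of the same
term has absolute value at most $t^{|U(\Gamma)|}Z^\circ$. Lemma~\ref{lem:count} then
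gives $|\ZF-Z|\leq\theta Z^\circ$. $\square$

\subsection{Cycle sparse and cycle dense graphs}

\textit{Proof of Theorem~\ref{thm:phase}}. We use the standard facts that the blocks
of a graph partition its edges, that each cycle lies in one block, and that any two
edges of a $2$-connected graph lie on a common cycle \cite{diestel}. By the last
fact, for any two cycles of a block there is a cycle sharing an edge with both. A
block therefore has at most $1+K+K(K-1)=K^2+1$ cycles. Distinct cotree edges close
distinct cycles, so its cycle rank is also at most $K^2+1$.

(i) If $\ln r=o(L)$, then $\theta=(t+o(1))^L$. This tends to zero because $t<1$, and
Theorem~\ref{thm:finite} applies. The two sufficient conditions follow from
$r\leq N^2$ and $r\leq b(K^2+1)$.

(ii) An edge set is a forest exactly when its intersection with each block is a
forest. Thus both $w$ and $\wF$ factorize over the blocks, and a block consisting of
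one edge gives the same factor in both. Put
$\eta=(4K^2+4)^{12}t^L=(t+o(1))^L$, and take $L$ so large that $\eta\leq1/2$. Each of
the remaining $b$ blocks has girth at least $L$ and cycle rank at most $K^2+1$.
Applying the pointwise bound of Theorem~\ref{thm:finite} to each of them, we get
\begin{equation}
 (1-\eta)^b\,w\leq\wF\leq(1+\eta)^b\,w .
\end{equation}
Integration gives $\ZF>0$ and $|\ln\ZF-\ln Z|\leq2b\eta$. Finally $b\leq N$, since a
maximal spanning forest has an edge in every block. $\square$

\section{Comparison of $\ZF$ with a reference tree}\label{sec:tree}

The reference tree estimate of \cite{caravelli} now follows as well. Let $\mathcal G$
be connected, let $\mathcal T$ be a spanning tree, and put
$D_{\mathcal T}=\sum_{e\notin\mathcal T}\sup|H_e|\leq r\bar H$. Removing the cotree
edges changes $\ln w$ by at most $\beta D_{\mathcal T}$. If $\theta\leq1/2$,
Theorem~\ref{thm:finite} therefore gives
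\begin{equation}
 |\ln\ZF-\ln Z(\mathcal T)|\leq\beta D_{\mathcal T}+2\theta .
 \label{eq:tree}
\end{equation}
On a fixed graph $\theta=O(h^L)$, so that
$\ZF=Z(\mathcal T)\,\big(1+O(\beta\bar H)\big)$ as $\beta\to0$. The right-hand side
of eqn.~(\ref{eq:tree}) is smallest when $\mathcal T$ is a maximum spanning tree for
the weights $\sup|H_e|$, in agreement with the high-temperature choice of
\cite{caravelli}.

\section{Examples}\label{sec:examples}

In the first three examples we fix $h>0$ and take the Ising model, with $\mu$ the
uniform probability measure on $\{\pm1\}^V$ and $\beta H_e=h\sigma_i\sigma_j$.
Writing $c=\cosh h$ and $s=\sinh h$, we have $x_e=c-1+s\,\sigma_i\sigma_j$.

\textit{Example 1: the error must be normalized.} Attach a path of $L^2$ edges to a
ring of length $L$. Then $K=0$, $r=b=1$ and $L\sim\sqrt N$. The discarded edge sets
are those containing the ring, so
\begin{equation}
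 Z-\ZF=c^{L^2}\big[(c-1)^L+s^L\big]\longrightarrow\infty .
\end{equation}
This cycle sparse sequence contradicts the literal assertion of \cite{caravelli}. The
divergent factor is $Z^\circ=c^{L^2}$.

\textit{Example 2: the number of cycles matters.} Join $b$ rings of length $L$ at one
vertex, so that $K=0$ and $r=b$. The products $\sigma_i\sigma_j$ on different rings
are independent, which gives
\begin{equation}
 \frac{\ZF}{Z}=(1-\epsilon)^b,\qquad
 \epsilon=\frac{(c-1)^L+s^L}{c^L+s^L}\geq\frac12\Big(\frac sc\Big)^L .
\end{equation}
For $b=\lceil L(c/s)^L\rceil$ the ratio tends to zero. Hence $o(L)$ cannot be replaced
by $O(L)$ in the hypothesis of Theorem~\ref{thm:phase}(i), even for cycle sparse
graphs.

\textit{Example 3: large girth alone is not enough.} Let $h<\ln2$, and choose
$d\geq3$ with $c^{d/2}\geq e(d+1)$. There are connected $d$-regular graphs of
arbitrarily large girth \cite{es}. Expanding $\prod(c+s\,\sigma_i\sigma_j)$ shows
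that $Z\geq c^{dN/2}$. A forest with $k$ edges contributes $(c-1)^k\in(0,1]$ to
$\ZF$. There are at most $(d+1)^N$ forests, since after rooting each tree every vertex
has one parent or none. It follows that
\begin{equation}
 \ln Z-\ln\ZF\geq N ,
\end{equation}
so even the free energies per site differ.

This example also shows why $K$ must refer to all cycles, as it does in Definition~1
of \cite{caravelli}, and not only to a cycle basis. Join a new vertex to each old one
by a path of $L$ edges with zero interaction. This changes none of $Z$, $\ZF$ and
$L$, and the new graph has $b=1$. The new paths form a spanning tree, and each of its
fundamental cycles shares an edge with only $2d-2$ other fundamental cycles.

\textit{Example 4: the threshold and the rate are optimal.} Take a ring of length $L$
and a probability measure $\mu$. For the constant interaction $H_e=-\bar H$ we have
$|\ZF-Z|=t^LZ$. For $H_e=\bar H$ we have $|\ZF-Z|=t^L$ and $Z^\circ=1$. Thus, for
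general bounded interactions, the base $t$ cannot be lowered, and neither error tends
to zero when $h\geq\ln2$.

\section{Conclusions}\label{sec:conclusions}

We have derived the forest phase from the identity~(\ref{eq:identity}). Each
correction term in it carries at least $L$ small factors, while all the other edges
keep their full Boltzmann weight. Counting the terms gives an exponentially small
relative error for fixed $\beta\bar H<\ln2$ and $\ln r=o(L)$. At the same temperatures,
factorization over blocks gives the free energy per site of cycle sparse and cycle
dense graphs of any size. No interpolation formula is needed, and the two classes of
graphs are handled together. We have not tried to optimize the prefactor $(4r)^{12}$,
and we have not revisited the cycle algebra of \cite{caravelli}, which our proof does
not use.

\end{document}
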